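# Fat attractors for sophisticated imitation in cyclic games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two large populations play a cyclic 2×2 game and update in discrete time by the imitation rule SPOR$_n$. Hofbauer and Schlag (2000) showed that, in a given game, the interior attractor is a smooth closed curve if few individuals update per round. Their simulations suggested that it is a smooth curve whenever the boundary repels. We show that this is false. For every finite sample size $n\ge2$ and every pair of positive updating probabilities other than $(1,1)$, there are open sets of cyclic games with repelling boundary whose attractor has positive entropy and Hausdorff dimension arbitrarily close to two. In these games one strategy is rare in equilibrium. As its equilibrium share tends to zero, any fixed number of successive oscillations, started from a random state with a density, converges in law to a Markov chain with transition densities.

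**Key words:** Imitation – Cyclic game – Discretization – Horseshoe – Hausdorff dimension – Saddle connection

**JEL-classification:** C73

## 1 Introduction

Hofbauer and Schlag (2000), henceforth HS, ask where imitation leads in games such as Matching Pennies. Each updating individual observes $n$ others and applies the sequential proportional observation rule SPOR$_n$ of Schlag (1999). For $n\ge2$ the mixed equilibrium attracts all interior orbits in continuous time. In discrete time, when a fraction $\gamma_k$ of population $k$ updates per round, it repels.

HS obtain two positive results for discrete time. The first is uniform over games: if $\gamma_1,\gamma_2\le\frac{n-1}{2n}$, the boundary repels, so there is an interior attractor. The second concerns a given game: for small enough step sizes this attractor is a smooth closed curve. They report that it remained a curve in their simulations for as long as it existed, and that they saw no "fat" annuli. One might therefore hope that the second result extends to all step sizes with repelling boundary, or at least that it holds below a threshold independent of the game.

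We show that neither extension is possible. Fix a finite $n\ge2$ and any $\gamma_1,\gamma_2\le\frac{n-1}{2n}$, however small. Let the equilibrium approach a point inside an edge of the state space, along a family of games specified in Section 2, and let $\eta$ be its distance from the edge. For all small $\eta$ the attractor has Hausdorff dimension at least
$$2-C/|\log\eta|,$$
and it comes within $C\eta$ of every point of an open set that does not depend on $\eta$. For suitable families the same holds for all step sizes except $\gamma_1=\gamma_2=1$, where the boundary attracts in every cyclic game. So the trivial bound 2 is the best bound on the dimension that holds across games. The irregularity also affects typical initial states: as $\eta\to0$, any fixed number of successive oscillations converges in law to a nondegenerate Markov chain.

Chaos has been proved before in games with two strategies, for congestion games and large step sizes (Palaiopanos et al., 2017; Chotibut et al., 2020). Falniowski and Mertikopoulos (2024) prove such a result for proportional imitation. Those maps fold an interval, and they converge when the step size is small. Cheung and Piliouras (2019) show that multiplicative weights expand volume in payoff space in zero-sum games, also for small steps, but there play tends to the boundary (Bailey and Piliouras, 2018). The continuous time chaos observed by Sato et al. (2002) uses three strategies. Our examples have two strategies, interior long run play, arbitrarily small steps and a globally stable continuous time limit.

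The mechanism is as follows. A strategy that is rare in equilibrium spreads in short waves, separated by pauses of order $1/\eta$ rounds. In discrete time, the outcome of a wave depends slightly on its phase relative to the rounds. The pause magnifies this effect by a factor of order $1/\eta$ and turns it into the phase of the next wave. Muñoz et al. (2026) describe this phase mechanism for a contagion map, where they report chaos once a round is long compared with a wave. Fiedler and Scheurle (1996) analyze related, exponentially small effects in discretized homoclinic orbits.

The main difficulty is to show that the phase effect never vanishes, however small the step size. This amounts to excluding saddle connections. Ushiki (1980) excluded them for biholomorphic maps of $\mathbb C^2$, but our polynomial map is not invertible on $\mathbb C^2$, and it does have connections along the edges of the square. We develop his idea into an argument that applies to SPOR$_n$.

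Section 2 introduces the games. Section 3 studies a single wave and Section 4 the pause between waves. Section 5 contains the two theorems, and Section 6 concludes. Saddle connections are excluded in the appendix.

## 2 Cyclic games with a rare strategy

Normalize the payoff interval of each player to $(0,1)$. Let $p$ and $q$ be the shares of the first strategy in populations 1 and 2, and let $\pi^k(p,q)$ be the average payoff in population $k$. Throughout, $2\le n<\infty$ and $\gamma_1,\gamma_2\in(0,1]$ are fixed. The dynamics induced by SPOR$_n$ (HS, equation (4)) is
$$
\begin{aligned}
p'&=p+\gamma_1\,p(1-p)\,\partial_p\pi^1\;\Phi(\pi^1),\\
q'&=q+\gamma_2\,q(1-q)\,\partial_q\pi^2\;\Phi(\pi^2),
\end{aligned}
\qquad \Phi(x)=\sum_{j=0}^{n-1}(1-x)^j. \tag{1}
$$
Since $x\Phi(x)<1$ on $(0,1)$, the growth factors of $p$, $1-p$, $q$ and $1-q$ are positive on the closed square.

A *family* $\Gamma_\eta$, $0\le\eta\le\eta_0<1$, consists of games with payoffs in $(0,1)$ that depend affinely on $\eta$ and satisfy
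$$
\partial_p\pi^1=a(q-\hat q),\qquad \partial_q\pi^2=b(\eta-p), \tag{2}
$$
where $a,b>0$ and $\hat q\in(0,1)$ are fixed. For $\eta>0$ the game is cyclic, with equilibrium $E=(\eta,\hat q)$. An example is the constant-sum family
$$
\pi^1=\tfrac12+\tfrac12(p-\eta)(q-\tfrac12),\qquad \pi^2=1-\pi^1, \tag{3}
$$
which is Matching Pennies at $\eta=\frac12$.

For a family, the map (1) takes the form
$$
T_\eta(p,q)=\big(pA_\eta(p,q),\;q+(\eta-p)B_\eta(p,q)\big),
$$
where $A_\eta=1+\gamma_1a(1-p)(q-\hat q)\Phi(\pi^1)$ and $B_\eta=\gamma_2b\,q(1-q)\Phi(\pi^2)$.

We use the following results of HS (Section 5). The equilibrium $E$ is a repeller. To each edge of the square attach the logarithm of its outgoing eigenvalue divided by the absolute value of the logarithm of its incoming eigenvalue. The boundary repels if the product $\rho$ of these four factors exceeds 1. The factor of an edge along which population $k$ moves exceeds 1 if $(1/\Phi)'>\gamma_k$ on the payoff range of player $k$. Finally, $(1/\Phi)'>\frac{n-1}{2n}$ on $(0,1)$.

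When the boundary repels, the *interior attractor* $\mathcal A$ is the largest compact invariant set that is disjoint from $E$ and the boundary.

For $T_0$, let $r_1,r_2,r_3$ be the logarithms of the outgoing eigenvalues at $(0,1),(1,1),(1,0)$. Let $-s_1,-s_2,-s_3$ be the logarithms of the incoming eigenvalues at $(1,1),(1,0),(0,0)$. As $\eta\to0$, the factor of the edge $p=0$ tends to 1, so $\rho$ tends to
$$
\rho_0=\frac{r_1r_2r_3}{s_1s_2s_3}.
$$

**Lemma 1** *If $\gamma_1,\gamma_2\le\frac{n-1}{2n}$, every family has $\rho_0>1$. If $(\gamma_1,\gamma_2)\ne(1,1)$, some family has $\rho_0>1$.*

*Proof.* In the first case all three factors exceed 1. For the second, note that $(1/\Phi)'(1)=1$. If $\gamma_k<1$, choose the payoffs of player $k$ close to 1, so that the factors of this player exceed 1. Then let the payoff differences of the other player tend to zero, so that the remaining factors tend to 1. □

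Below, $c$ and $C$ denote positive constants that do not depend on $\eta$ and may change from line to line.

## 3 The limit game

Write $T=T_0$. Every point $(0,q)$ is fixed by $T$, with eigenvalues 1 and $\lambda(q)=A_0(0,q)$. Put
$$
\ell=\log\lambda,\qquad v(q)=B_0(0,q)=v_0\,q(1-q),\qquad I(q)=\int_{\hat q}^q\frac{\ell(u)}{v(u)}\,du,
$$
where $v_0>0$ is constant. The function $\ell$ has the sign of $q-\hat q$, and $\ell'(\hat q)>0$. Hence $I$ decreases from $\infty$ to 0 on $(0,\hat q]$ and increases to $\infty$ on $[\hat q,1)$. The equation
$$I(S(\beta))=I(\beta)$$
defines an analytic diffeomorphism $S:(0,\hat q)\to(\hat q,1)$. We will see that a wave ending at level $\beta$ is followed, for small $\eta$, by a wave starting near level $S(\beta)$.

### 3.1 Coordinates near the edge

Let $K=\lceil(\log\eta)^2\rceil$. Then $K^2\eta\to0$, while $e^{-cK}$ tends to zero faster than every power of $\eta$. Write $(p_t,q_t)=T_\eta^t(z)$, using the local inverse near the edge when $t<0$.

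**Lemma 2** *Let $q_*\in(0,1)\setminus\{\hat q\}$. Define*
$$
\chi_\eta(z)=\begin{cases}\big(p_K\,\lambda(q_K)^{-K},\,q_K\big)&\text{if }q_*<\hat q,\\[2pt] \big(p_{-K}\,\lambda(q_{-K})^{K},\,q_{-K}\big)&\text{if }q_*>\hat q.\end{cases}
$$
*On a polydisc about $(0,q_*)$ in $\mathbb C^2$, the maps $\chi_\eta$ are holomorphic charts for small $\eta$ and converge uniformly to a chart $\chi_0$. This chart fixes the points $(0,q)$ and conjugates $T$ to $(s,q)\mapsto(\lambda(q)s,q)$.*

*Proof.* Let $q_*<\hat q$. Choose a polydisc on which $A_\eta$ is bounded away from zero and $|A_\eta|\le\mu<1$. While an orbit stays in it,
$$|p_t|\le\mu^t|p_0|,\qquad |q_{t+1}-q_t|\le C(\mu^t|p_0|+\eta).$$
Orbits from a smaller polydisc therefore stay in it for $K$ rounds, and forever if $\eta=0$. For $t\le K$,
$$
|q_t-q_K|+\left|\frac{A_\eta(p_t,q_t)}{\lambda(q_K)}-1\right|\le C(\mu^t+K\eta). \tag{4}
$$
Each fixed iterate converges as $\eta\to0$, and $K^2\eta\to0$. So $\chi_\eta$ converges uniformly to
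$$
\chi_0=\Big(p_0\prod_{t\ge0}\frac{A_0(p_t,q_t)}{\lambda(q_\infty)},\;q_\infty\Big),
$$
computed along the orbit of $T$. This formula gives the conjugacy. On $p=0$ the derivative of $\chi_0$ is triangular with unit diagonal, so all these maps are charts on a smaller polydisc.

For $q_*>\hat q$, apply the same argument to the local inverse. It has the form $(p\tilde A_\eta,\,q+O(|p|+\eta))$ with $\tilde A_0(0,q)=1/\lambda(q)$. □

For real points with $p>0$, write $\chi_\eta=(e^{w^+},\beta)$ in the first case and $\chi_\eta=(e^{w^-},\alpha)$ in the second. We call $(\beta,w^+)$ *entry coordinates* and $(\alpha,w^-)$ *exit coordinates*. By Cauchy's estimates they converge locally with all derivatives.

Every orbit of $T$ in the open square converges to a point $(0,\beta(z))$ with $0<\beta(z)<\hat q$. Indeed, $q_t$ decreases. If it never fell below $\hat q$, then $p_t$ would never decrease, and the steps of $q_t$ would be bounded away from zero, which is impossible. Once $q_t<\hat q$, the share $p_t$ decreases geometrically. Thus $\sum p_t<\infty$, and $\log q_t$ stays bounded. By Lemma 2, the function $\beta$ is real analytic.

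For $\alpha\in(\hat q,1)$ put $\zeta_\alpha(s)=\chi_0^{-1}(s,\alpha)$. The equation
$$
\zeta_\alpha(\lambda(\alpha)s)=T(\zeta_\alpha(s)) \tag{5}
$$
extends $\zeta_\alpha$ to an entire map $\mathbb C\to\mathbb C^2$. Put
$$
Z(\alpha,w)=\zeta_\alpha(e^w),\qquad G(\alpha,w)=\beta(Z(\alpha,w)).
$$
The orbit $Z(\alpha,w+t\ell(\alpha))$, $t\in\mathbb Z$, is the *wave* with initial level $\alpha$ and *phase* $w$. It runs from $(0,\alpha)$ to $(0,G(\alpha,w))$. The function $G$ is real analytic on $(\hat q,1)\times\mathbb R$ and has period $\ell(\alpha)$ in $w$. For large $m$, the entry coordinates of $T^mZ(\alpha,w)$ are $(G,\,W+m\ell(G))$, with a real analytic function $W(\alpha,w)$ that does not depend on $m$.

### 3.2 Small and large waves

Small waves are followed by larger ones, which reflects the instability of $E$. If $\rho_0>1$, very large waves are followed by smaller ones.

**Proposition 1** *If $\alpha$ is close to $\hat q$, then $S(G(\alpha,w))>\alpha$ for all $w$. If $\rho_0>1$ and $\alpha$ is close to 1, then $S(G(\alpha,w))<\alpha$ for all $w$.*

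*Proof.* Write $\beta=G(\alpha,w)$. We have to compare $I(\beta)$ with $I(\alpha)$.

*Small waves.* Put $y=q-\hat q$ and $k(p)=\Phi(\pi^2(p,\hat q))/\Phi(\pi^2(0,\hat q))$. By (2),
$$\pi^1(p,q)=\pi^1(0,q)+apy,\qquad \pi^2(p,q)=\pi^2(p,\hat q)-bpy.$$
Consequently
$$
A_0-1=(\lambda(q)-1)(1-p)(1+O(py)),\qquad B_0=v(q)k(p)(1+O(py)).
$$
Let $H=I(q)+\int_0^p\frac{k(u)}{1-u}\,du$. Near $(0,\hat q)$, Taylor's formula gives
$$
H\circ T-H=p\,k(p)\big(\lambda-1-\log\lambda\big)+\tfrac12I''(\tilde q)\,p^2B_0^2+O(p^2y^2),
$$
with $\tilde q$ between $q$ and $q'$. The first term is nonnegative, and $I''(\hat q)>0$. So for some $\delta>0$, the function $H$ increases strictly along orbits in $\{0<p\le\delta,\ |y|\le\delta\}$.

Let $\alpha=\hat q+r$ with $r$ small. While $y>0$ we have $p'-p\le Cr(q-q')$, and once $y\le0$ the share $p$ no longer increases. Hence $p=O(r^2)$ along the whole wave. If $\beta\ge\hat q-\delta$, then $H$ increases throughout and $I(\beta)>I(\alpha)$. Otherwise $I(\beta)>I(\hat q-\delta)>I(\alpha)$.

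*Large waves.* Let $\alpha=1-\varepsilon$ and fix a small $\delta$. Here $O(1)$ means bounded for fixed $\delta$, and $o_\delta(1)$ tends to zero with $\delta$, in both cases uniformly in $w$ and small $\varepsilon$.

As long as $q\ge1-\delta$ and $p<1-\delta$, the share $p$ grows geometrically. The sum of these $p_t$ is $O(1)$, so $1-q$ is still of order $\varepsilon$ when $p$ first reaches $1-\delta$. The wave then stays within $\delta$ of $(1,1)$ for $(1/r_2+o_\delta(1))|\log\varepsilon|+O(1)$ rounds. At the end of this stay,
$$
|\log(1-p)|=(s_1/r_2+o_\delta(1))\,|\log\varepsilon|+O(1).
$$
After $O(1)$ further rounds, $q\le\delta$. The wave now stays within $\delta$ of $(1,0)$ for $(s_1/(r_2r_3)+o_\delta(1))|\log\varepsilon|+O(1)$ rounds, each of which lowers $\log q$ by $s_2+o_\delta(1)$. Afterwards $\sum p_t=O(1)$, so $\log q$ changes by only $O(1)$.

Letting $\varepsilon\to0$ and then $\delta\to0$ gives $|\log\beta|\sim\frac{s_1s_2}{r_2r_3}|\log\varepsilon|$. Since $\ell(1)=r_1$ and $\ell(0)=-s_3$,
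$$I(\alpha)\sim r_1|\log\varepsilon|/v_0,\qquad I(\beta)\sim s_3|\log\beta|/v_0.$$
Thus $I(\beta)/I(\alpha)\to1/\rho_0<1$. □

### 3.3 Dependence on the phase

In continuous time, the initial level of a wave determines its final level. In discrete time it never does.

**Proposition 2** *For every family and every $\alpha\in(\hat q,1)$, the function $G(\alpha,\cdot)$ is not constant.*

The proof is in the appendix. Call $(\alpha,w)$ *regular* if both $\partial_wG$ and the Jacobian determinant of $(G,W)$ are nonzero there. The two propositions yield two regular waves, each of which leads to the initial level of the other.

**Lemma 3** *If $\rho_0>1$, there are regular points $(\alpha^1,w^1)$ and $(\alpha^2,w^2)$ with $\alpha^1\ne\alpha^2$ and*
$$S(G(\alpha^1,w^1))=\alpha^2,\qquad S(G(\alpha^2,w^2))=\alpha^1.$$

*Proof.* The polynomial $\det DT^m$ equals $\lambda^m$ on $p=0$, so it vanishes on no open set. On some open set, $(G,W)$ is $T^m$ up to changes of coordinates, so its Jacobian is not identically zero. By this, Proposition 2 and analyticity, the irregular points form a null set.

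Consider the set of $\alpha$ with $S(G(\alpha,\cdot))\ge\alpha$ and the set of $\alpha$ with $S(G(\alpha,\cdot))\le\alpha$. Both are closed in $(\hat q,1)$. They are nonempty by Proposition 1 and disjoint by Proposition 2. So some $\alpha_0$ belongs to neither, that is, $S(G(\alpha_0,\cdot))-\alpha_0$ takes both signs.

By the intermediate value theorem, the image of $(\alpha,w)\mapsto(\alpha,S(G(\alpha,w)))$ contains a square $J\times J$ about $(\alpha_0,\alpha_0)$. The image of the irregular points is a null set. Hence for almost every $(\alpha^1,\alpha^2)\in J\times J$, both $(\alpha^1,\alpha^2)$ and $(\alpha^2,\alpha^1)$ have only regular preimages. □

## 4 The passage along the edge

For $\eta>0$ the state drifts upwards along the edge $p=0$. For $\bar\beta\in(0,\hat q)$ and $\bar\alpha=S(\bar\beta)$, put
$$
\tau(\bar\beta)=\int_{\bar\beta}^{\bar\alpha}\frac{dq}{v(q)},\qquad
\sigma=\frac{\ell(\bar\alpha)-\ell(\bar\beta)}{v(\bar\beta)}>0,\qquad
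\nu=\frac{v(\bar\alpha)}{v(\bar\beta)}.
$$
The function $\tau$ is strictly decreasing. That an orbit arriving at level $\bar\beta$ leaves near level $\bar\alpha$ is the classical entry–exit relation (Benoît, 1981; De Maesschalck and Schecter, 2016; for delays in maps, Baesens, 1991). We need a version that also tracks the phase.

**Lemma 4** *Let $\bar\beta=\tau^{-1}(\eta N)$ range over a compact subset of $(0,\hat q)$, with $N$ an integer. There are numbers $\beta_N=\bar\beta+o(1)$ and $\alpha_N=\bar\alpha+o(1)$ such that*
$$
\beta_N-\beta_{N+1}=\eta\Big(\frac{\ell(\bar\alpha)}{\sigma}+o(1)\Big),\qquad
\alpha_{N+1}-\alpha_N=\eta\Big(\frac{\nu|\ell(\bar\beta)|}{\sigma}+o(1)\Big). \tag{6}
$$
*Moreover, $T_\eta^{N+2K}$ maps the point with entry coordinates $(\beta_N+\eta x,\,w)$ to the point with exit coordinates*
$$
\big(\alpha_N+\eta(\nu x+o(1)),\;\;w+\sigma x+o(1)\big), \tag{7}
$$
*whenever both pairs lie in the ranges of their charts. As $\eta\to0$, the errors tend to zero uniformly in $N$, and in $C^1$ on bounded sets of $(x,w)$.*

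*Proof.* By compactness it suffices to consider a sequence along which $\bar\beta$ converges, and we use $\bar\beta$ for the limit. Put $g_\eta(q)=q+\eta B_\eta(0,q)$, $\ell_\eta=\log A_\eta(0,\cdot)$ and
$$
L_N(q)=\eta\Big[K\ell(q)+\sum_{t=0}^{N-1}\ell_\eta(g_\eta^tq)+K\ell(g_\eta^Nq)\Big].
$$
Let $\varphi$ be the time $\tau(\bar\beta)$ map of $\dot q=v(q)$. By the convergence of Euler's method, $g_\eta^N\to\varphi$ and $L_N\to I\circ\varphi-I$ uniformly on a complex neighborhood of $\bar\beta$, and hence with derivatives. We have $\varphi'(\bar\beta)=\nu$, and the limit of $L_N$ vanishes at $\bar\beta$ with derivative $\sigma$.

Let $\beta_N$ be the zero of $L_N$ near $\bar\beta$, and let $\alpha_N=g_\eta^N(\beta_N)$. Then $L_{N+1}(\beta_N)=\eta(\ell(\bar\alpha)+o(1))$, which gives the first formula in (6). It follows that
$$\alpha_{N+1}-\alpha_N=\eta\big(v(\bar\alpha)-\nu\ell(\bar\alpha)/\sigma+o(1)\big),$$
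which is the second.

Now use $u=\log p$ as a coordinate. By the definition of the entry coordinates, after $K$ rounds our point is at
$$q_0=\beta_N+\eta x,\qquad u_0=w+K\ell(q_0).$$
Let $(x,w)$ range over a bounded set in $\mathbb C^2$. We compare the next $N$ iterates $(u_t,q_t)$ with
$$
\tilde q_t=g_\eta^t(q_0),\qquad \tilde u_t=u_0+\sum_{j<t}\ell_\eta(\tilde q_j).
$$
For $x=w=0$, the sequence $\tilde u_t$ first decreases and then increases, since $\ell_\eta$ has the sign of $q-\hat q$. Its end values are $K\ell(\beta_N)$ and $-K\ell(\alpha_N)$, so $\tilde u_t\le-cK$ throughout. A bounded change of $(x,w)$ moves $\tilde q_t$ by $O(\eta)$ and $\tilde u_t$ by $O(1)$. Hence $|e^{\tilde u_t}|\le Ce^{-cK}$.

As long as $|u_t-\tilde u_t|\le1$ and $|q_t-\tilde q_t|\le\eta$, we have
$$
\begin{aligned}
|q_{t+1}-\tilde q_{t+1}|&\le(1+C\eta)|q_t-\tilde q_t|+Ce^{-cK},\\
|u_{t+1}-\tilde u_{t+1}|&\le|u_t-\tilde u_t|+C|q_t-\tilde q_t|+Ce^{-cK}.
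\end{aligned}
$$
By induction, both differences are $O(N^2e^{-cK})=o(\eta)$ for $t\le N$.

After $K$ more rounds the exit coordinates are, by their definition,
$$
q_N=g_\eta^N(q_0)+o(\eta),\qquad u_N+K\ell(q_N)=w+L_N(q_0)/\eta+o(1).
$$
Expanding at $\beta_N$ gives (7). The errors are holomorphic in $(x,w)$, so they also tend to zero in $C^1$. □

## 5 The dynamics in the cyclic games

We now combine waves and pauses. We first construct a large invariant set, and then describe the orbits of typical initial states.

### 5.1 The interior attractor

**Theorem 1** *Let $2\le n<\infty$ and $\gamma_1,\gamma_2\in(0,1]$, and let $\Gamma_\eta$ be a family with $\rho_0>1$. There are constants $c,C>0$ and a nonempty open set $U\subset(0,1)^2$ such that, for all sufficiently small $\eta>0$, the boundary repels and the interior attractor $\mathcal A$ has the following properties.*

1. *Its Hausdorff dimension is at least $2-C/|\log\eta|$.*
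2. *Every point of $U$ is within $C\eta$ of $\mathcal A$.*
3. *It contains infinitely many periodic orbits and has topological entropy at least $c\,\eta|\log\eta|$.*

*For each such $\eta$, the same conclusions hold for all games sufficiently close to $\Gamma_\eta$.*

The dimension can be anticipated by counting. The number of possible lengths of a pause is of order $1/\eta$. Each length gives a branch of a return map that expands one direction by order $1/\eta$ and contracts the other by order $\eta$. Horseshoes of nearly full dimension arise similarly in the standard map (Duarte, 1994). We describe the branches in the cross form of Shilnikov (1967).

*Proof.* The boundary repels because $\rho\to\rho_0>1$.

*Step 1: Two rectangles.* Take the points of Lemma 3, and put $z^i=Z(\alpha^i,w^i)$ and $\beta^i=G(\alpha^i,w^i)$. Subtracting multiples of $\ell(\alpha^i)$ from $w^i$ preserves regularity, so we may assume that $z^i$ lies in an exit chart about $(0,\alpha^i)$. Fix $m$ such that $T^mz^i$ lies in an entry chart about $(0,\beta^i)$ for $i=1,2$.

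To a point $z$ near $z^i$ attach its exit coordinates $(\alpha,w^-)$ and the entry coordinates $(\beta,w^+)$ of $T_\eta^mz$. Since $\partial_wG\ne0$, the pair $(\alpha,\beta)$ is a coordinate system near $z^i$ for all small $\eta$. In this system, $w^-$ and $w^+$ converge in $C^1$ to functions $W_i^-(\alpha,\beta)$ and $W_i^+(\alpha,\beta)$. At $\eta=0$ the pair $(\alpha,w^-)$ is a coordinate system, and by regularity so is $(\beta,w^+)$. Therefore
$$
\partial_\beta W_i^-\ne0,\qquad \partial_\alpha W_i^+\ne0 \tag{8}
$$
on $R_i=\{|\alpha-\alpha^i|\le\delta,\ |\beta-\beta^i|\le\delta\}$ for small $\delta$. We take $R_1$ and $R_2$ disjoint.

*Step 2: The branches.* Let $j=3-i$, so that $S(\beta^i)=\alpha^j$. Let $\mathcal N_i$ be the set of integers $N$ with $|\eta N-\tau(\beta^i)|\le\delta'$. Choose $\delta'>0$ so small that, for small $\eta$ and $N\in\mathcal N_i$,
$$|\beta_N-\beta^i|<\delta/2,\qquad|\alpha_N-\alpha^j|<\delta/2.$$
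Each $\mathcal N_i$ has at least $\delta'/\eta$ elements.

Fix $N\in\mathcal N_i$, and prescribe $\alpha$ and $\beta'$ with $|\alpha-\alpha^i|\le\delta$ and $|\beta'-\beta^j|\le\delta$. We look for a point $(\alpha,\beta_N+\eta x)\in R_i$ that $T_\eta^{m+N+2K}$ maps to a point $(\alpha',\beta')\in R_j$. By (7), the condition on $x$ is
$$
W_j^-(\alpha_N,\beta')=W_i^+(\alpha,\beta_N)+\sigma x+o(1),
$$
with an error that is small in $C^1$ as a function of $(x,\alpha,\beta')$. The implicit function theorem gives a solution
$$
\beta=\beta_N+\eta X_N(\alpha,\beta'),\qquad \alpha'=\alpha_N+\eta Y_N(\alpha,\beta'), \tag{9}
$$
where, in $C^1$ and uniformly in $N$,
$$
X_N=\frac{W_j^-(\alpha_N,\beta')-W_i^+(\alpha,\beta_N)}{\sigma}+o(1),\qquad Y_N=\nu X_N+o(1).
$$
By (8), all first partial derivatives of $X_N$ and $Y_N$ lie between $c$ and $C$ in absolute value.

If $\delta$ was chosen small enough, the values of the functions $X_N$, $N\in\mathcal N_i$, differ by less than half of the first coefficient of $\eta$ in (6). The same holds for the $Y_N$ and the second coefficient. Hence solutions of (9) with different $N$ differ by at least $c\eta$ both in $\beta$ and in $\alpha'$.

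*Step 3: The invariant set.* Let $\Sigma$ be the space of sequences $(N_k)_{k\in\mathbb Z}$ with $N_k\in\mathcal N_1$ for even $k$ and $N_k\in\mathcal N_2$ for odd $k$. For such a sequence, consider the equations
$$
\begin{aligned}
\beta(k)&=\beta_{N_k}+\eta X_{N_k}(\alpha(k),\beta(k+1)),\\
\alpha(k+1)&=\alpha_{N_k}+\eta Y_{N_k}(\alpha(k),\beta(k+1)).
\end{aligned}
$$
The right sides define a self-map of $\cdots\times R_1\times R_2\times\cdots$ with Lipschitz constant $O(\eta)$ in the supremum norm. Its fixed point is a sequence of points $z(k)=(\alpha(k),\beta(k))$ on one full orbit of $T_\eta$.

The same Lipschitz bound shows that $z(0)$ depends continuously on the sequence. So the union $\Lambda$ of these orbits is compact and invariant. It avoids the boundary and the fixed point $E$, and hence $\Lambda\subset\mathcal A$.

The point $z(0)$ is within $O(\eta)$ of $(\alpha_{N_{-1}},\beta_{N_0})$. By (6), these pairs form an $O(\eta)$-net in a fixed neighborhood of $(\alpha^1,\beta^1)$. This proves statement 2.

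*Step 4: Dimension and entropy.* For two sequences in $\Sigma$, let $d_k$ be the distance between their points $z(k)$. If their $k$-th entries agree, then (9) and the bounds on the derivatives give
$$
d_{k+1}\le(C/\eta)\,d_k,\qquad d_k\le(C/\eta)\,d_{k+1}.
$$
If their $k$-th entries differ, then $d_k,d_{k+1}\ge\eta/C$ by Step 2. Consequently, sequences that differ at some position in $\{-k,\dots,k-1\}$ satisfy $d_0\ge(\eta/C)^k$.

Push the uniform product measure on $\Sigma$ forward by $z(0)$. A set of diameter less than $(\eta/C)^k$ then has mass at most $(\eta/\delta')^{2k}$. The mass distribution principle yields
$$
\dim_H\mathcal A\ge\frac{2\log(\delta'/\eta)}{\log(C/\eta)},
$$
which is statement 1.

The coding is injective, so periodic sequences give infinitely many periodic orbits. Sequences that differ in $\{0,\dots,k-1\}$ give orbits that are $c\eta$ apart at some common time before $Ck/\eta$. There are at least $(\delta'/\eta)^k$ such orbits, which gives the entropy bound.

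Finally, fix $\eta$ and keep the coordinates on $R_1$ and $R_2$. The finitely many branches (9) persist under small changes of the payoffs, by the implicit function theorem, and so does $\rho>1$. Steps 3 and 4 then apply with slightly relaxed constants. □

Lemma 1 now gives the following.

**Corollary 1** *Let $2\le n<\infty$, $(\gamma_1,\gamma_2)\in(0,1]^2\setminus\{(1,1)\}$ and $\varepsilon>0$. There is a nonempty open set of cyclic 2×2 games in which the boundary repels and the interior attractor has positive entropy and Hausdorff dimension greater than $2-\varepsilon$. If $\gamma_1,\gamma_2\le\frac{n-1}{2n}$, the constant-sum games (3) have these properties for all sufficiently small $\eta>0$.*

The pair $(1,1)$ has to be excluded, since the boundary then attracts in every cyclic game (HS, Theorem 2).

### 5.2 Typical initial states

The share $q$ falls when $p>\eta$ and rises when $p<\eta$. We measure the $k$-th oscillation by the $k$-th local minimum $M_k$ of $q$. Precisely, $M_k=q_t$ at the $k$-th time $t$ with $p_{t-1}>\eta\ge p_t$, and $M_k=0$ if there is no such time.

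Let $\theta_1,\theta_2,\dots$ be independent and uniform on $[0,1]$. Define a Markov chain on $(0,\hat q)$ by
$$
\xi_{k+1}=G\big(S(\xi_k),\;\theta_k\,\ell(S(\xi_k))\big). \tag{10}
$$

**Theorem 2** *Let $2\le n<\infty$ and $\gamma_1,\gamma_2\in(0,1]$, and let $\Gamma_\eta$ be any family. Let the initial state $z$ be random, with a density that does not depend on $\eta$. For each fixed $k$, as $\eta\to0$, the vector $(M_1,\dots,M_k)$ converges in law to the first $k$ terms of the chain (10) started at $\xi_1=\beta(z)$. Every transition law of this chain has a density.*

*Proof.* The last statement follows from Proposition 2, because a nonconstant analytic function of a uniform variable has a density.

For continuous $f$ on $[0,1]^k$, let $\bar f(\beta)$ be the expectation of $f(\xi_1,\dots,\xi_k)$ given $\xi_1=\beta$. This is a continuous function. We prove the following claim by induction on $k$.

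*Claim. Let $J$ be a compact interval. Suppose that arcs $z_\eta:J\to(0,1)^2$ converge in $C^1$, along a sequence $\eta\to0$, to an arc $z_0$ in the open square, and that $h=\beta\circ z_0$ has $h'\ne0$ almost everywhere. Then*
$$
\int_Jf(M_1,\dots,M_k)(z_\eta(y))\,dy\;\longrightarrow\;\int_J\bar f(h(y))\,dy.
$$

After a fixed number of rounds the orbit is in an entry chart. During the next $K$ rounds $p$ decreases through $\eta$, at a time that tends to infinity. By (4), $M_1(z_\eta(y))\to h(y)$ uniformly. This settles $k=1$.

For the induction step, discard a set of small measure and subdivide $J$. We may then assume that $h'$ has no zeros, that $T^mz_0(J)$ lies in one entry chart, and that $\{0\}\times S(h(J))$ lies in one exit chart. Let $(h_\eta(y),\omega_\eta(y))$ be the entry coordinates of $T_\eta^mz_\eta(y)$, and put $y_N=h_\eta^{-1}(\beta_N)$ where this is defined.

Fix $w_0$ so negative that the relevant phases between $w_0$ and $w_0+\ell(\alpha_N)$ belong to the exit chart. Let $J_N$ be the interval parametrized by
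$$
y=y_N+\eta\,\frac{w_0+\theta\,\ell(\alpha_N)-\omega_\eta(y_N)}{\sigma\,h'(y_N)},\qquad0\le\theta\le1.
$$
By (6), the endpoint $\theta=1$ of $J_{N+1}$ is within $o(\eta)$ of the endpoint $\theta=0$ of $J_N$. So the intervals $J_N$ contained in $J$ tile it, up to gaps and overlaps of total length $o(1)$.

By (7), the image of $z_\eta|_{J_N}$ under $T_\eta^{m+N+2K}$ is within $o(1)$ in $C^1$ of the arc
$$\theta\mapsto Z\big(\alpha_N,\,w_0+\theta\ell(\alpha_N)\big).$$
Exactly one minimum occurs on the way, since $p<\eta$ during the $N$ middle rounds and $p$ increases during the last $K$. Its value is $\beta_N+o(1)$.

By Proposition 2, every limit of these image arcs satisfies the hypothesis of the claim. The induction hypothesis, the periodicity of $G$ and compactness therefore show that the mean of $f(M_1,\dots,M_k)$ over $J_N$ is $\bar f(\beta_N)+o(1)$, uniformly in $N$. Summing over $N$ proves the claim.

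The function $\partial_q\beta$ is analytic, and by Lemma 2 it is not identically zero. So the claim applies to almost every vertical segment. The theorem follows for uniform distributions on compact rectangles in the open square, and then for every density by approximation in $L^1$. □

## 6 Conclusion

The two positive results of HS for discrete time differ in kind. A single bound on the step sizes keeps play away from the boundary in all cyclic games. No such bound makes the attractor a smooth curve in all cyclic games, or even keeps its dimension below a fixed number less than two. Along every family, the threshold for $\gamma_1=\gamma_2$ below which the attractor is a smooth curve tends to zero with the equilibrium share of the rare strategy.

Our results have three limitations. First, they do not say how small $\eta$ must be. We expect the phase effect to be exponentially small in the inverse step size, which would make it hard to see in simulations, but we have not proved this. Second, they do not cover symmetric Matching Pennies or the limit $n=\infty$. Third, Theorem 2 concerns a fixed number of oscillations, so for a given $\eta$ it does not exclude eventual convergence to attracting periodic orbits inside $\mathcal A$.

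## Appendix

### A Absence of saddle connections

We prove Proposition 2. As in Ushiki (1980), a connection would give a Riemann surface on which $T$ acts with a repelling and an attracting fixed point. For an invertible map this is already a contradiction. For our map, we show that the action is polynomial and obtain a contradiction at infinity. Related arguments appear in Eremenko and Rubel (1996), on common factors of entire functions, and in Bedford and Jonsson (1998), on unstable curves that contain a disc at infinity.

We use two classical facts, with $M(r,f)=\max_{|z|=r}|f(z)|$.

* (Pólya, 1926.) There is an absolute constant $c>0$ such that $M(r,f\circ F)\ge M(cM(r/2,F),f)$ for all entire $f,F$ with $F(0)=0$.
* (Wiman; see Titchmarsh, 1939, Chapter VIII.) A nonconstant entire function $f$ of order less than $\frac12$ satisfies $\limsup_{r\to\infty}\min_{|z|=r}|f(z)|=\infty$.

Suppose that $G(\alpha,\cdot)\equiv\beta_0$ for some $\alpha$.

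*Step 1: An invariant Riemann surface.* Let $\mathcal C$ be the set of irreducible germs of analytic curves at points of $\mathbb C^2$. With injective local parametrizations as charts, each component of $\mathcal C$ is a Riemann surface (Weyl, 1913). Let $\iota:\mathcal C\to\mathbb C^2$ send a germ to its base point. Every nonconstant holomorphic map from a connected Riemann surface to $\mathbb C^2$ lifts uniquely through $\iota$.

Let $X$ be the component that contains the lift of $\zeta_\alpha$. The local stable curve of $(0,\beta_0)$ is $s\mapsto\chi_0^{-1}(s,\beta_0)$. By assumption, $\zeta_\alpha$ maps a real interval into this curve, and hence also a complex neighborhood of a point of that interval. So the lift of the stable curve lies in $X$ too.

The map $T\circ\iota$ is nonconstant on $X$. By (5), its lift $F$ maps $X$ to itself. The germ of the unstable curve at $(0,\alpha)$ and the germ of the stable curve at $(0,\beta_0)$ are distinct fixed points of $F$, with multipliers $\lambda(\alpha)>1$ and $\lambda(\beta_0)<1$.

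The surface $X$ carries a nonconstant holomorphic function and receives a nonconstant map from $\mathbb C$. By uniformization, it is $\mathbb C$ or $\mathbb C/\mathbb Z$. In the second case we pass to the universal cover. In either case we obtain entire functions $f_1,f_2,F$ with
$$
(f_1,f_2)\circ F=T\circ(f_1,f_2),\qquad F(0)=0. \tag{11}
$$
The function $F$ is not affine, since $F'$ takes both multipliers as values. Neither $f_1$ nor $f_2$ is constant, since $\zeta_\alpha'(0)$ is the eigenvector $(1,\,-v(\alpha)/(\lambda(\alpha)-1))$.

*Step 2: $F$ is a polynomial.* The map $T$ has degree $d=2n+1$. Put $\mu(r)=\max_i\log M(r,f_i)$. By (11) and Pólya's inequality, for large $r$,
$$
\mu\big(cM(r/2,F)\big)\le d\,\mu(r)+C. \tag{12}
$$
The function $\mu$ is increasing, unbounded and convex in $\log r$. So for large $r$,
$$\mu(r^{d+1})\ge(d+1)\mu(r)-d\,\mu(1)>d\,\mu(r)+C.$$
Thus $cM(r/2,F)<r^{d+1}$, and $F$ is a polynomial of some degree $D\ge2$.

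Now (12) gives $\mu(r^{3/2})\le(d+1)\mu(r)$ for large $r$. Hence $\mu(r)$ is bounded by a power of $\log r$, and $f_1,f_2$ have order zero. By Wiman's theorem, $|f_1|$ is uniformly large on some arbitrarily large circles. On these circles $|f_2|$ is large somewhere. So there are points where $|z|$, $|f_1(z)|$ and $|f_2(z)|$ are all as large as we please.

*Step 3: The map near infinity.* From (1) and (2),
$$
T(p,q)=\big(\kappa_1\,p^{n+1}q^n\,h_1,\;\;\kappa_2\,p^nq^{n+1}\,h_2\big),\qquad \kappa_1=\gamma_1(-a)^n,\quad\kappa_2=\gamma_2b^n,
$$
where $h_1,h_2$ are polynomials in $1/p$ and $1/q$ with constant term 1. Choose $L$ so large that on $V=\{|p|,|q|>L\}$ we have $|h_i-1|<\frac12$, and $T$ at least doubles $|p|$ and $|q|$. On $V$ the following limits exist and are continuous:
$$
\begin{aligned}
R&=\lim_{k\to\infty}\Big(\frac{\kappa_2}{\kappa_1}\Big)^k\frac{p_k}{q_k}=\frac pq\,h\Big(\frac1p,\frac1q\Big),\\
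g&=\lim_{k\to\infty}d^{-k}\log|p_kq_k|=\log|pq|+O(1).
\end{aligned} \tag{13}
$$
Here $h$ is the product of the values of $h_1/h_2$ along the orbit. It is holomorphic, bounded and bounded away from zero. By Riemann's extension theorem it is holomorphic on a bidisc about the origin, with $h(0,0)=1$. If two points of $V$ have the same $k$-th iterate, they have the same values of $R$ and $g$.

*Step 4: $f_1$ and $f_2$ are polynomials.* Let $O=(f_1,f_2)^{-1}(V)$. This set is open, satisfies $F(O)\subset O$, and is unbounded by Step 2. Near infinity use Böttcher's coordinate, in which $F(z)=z^D$. From now on, circles are centered circles in this coordinate. High iterates of any open set near infinity contain circles, so $O$ contains arbitrarily large circles.

On a circle contained in $O$, two points whose ratio is a $D^k$-th root of unity have the same $k$-th iterate. By continuity, $R\circ(f_1,f_2)$ and $g\circ(f_1,f_2)$ are therefore constant on the circle. By (13), each of $|f_1|$ and $|f_2|$ varies on it by at most a factor $C_1$ that does not depend on the circle.

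Take a circle in $O$ on which the maxima of $|f_1|$ and $|f_2|$ both exceed $2C_1L$. By the maximum principle, the same holds on every larger circle. If such a larger circle lies in $O$, then $|f_1|,|f_2|>2L$ everywhere on it. So among the larger circles, those contained in $O$ form an open and closed set, and $O$ contains a neighborhood of infinity. By the Casorati–Weierstrass theorem, $f_1$ and $f_2$ are polynomials. In particular they are not periodic, so $X=\mathbb C$ and $\iota=(f_1,f_2)$.

*Step 5: The contradiction.* The function $R\circ(f_1,f_2)$ is holomorphic near infinity and constant on a circle, so it equals a constant $c_0\ne0$ there. With $x=1/f_1$ and $y=1/f_2$, this reads
$$y\,h(x,y)=c_0\,x.$$
Near the origin this equation defines $y$ as a holomorphic function of $x$. Hence any two points of $X$ at which $f_1$ takes the same large value represent the same germ of a curve, that is, they are the same point of $X$. So $f_1$ has degree one. But $f_1$ vanishes at both fixed points of Step 1. This contradiction proves Proposition 2. □
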